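# A Short Proof of the Error Bound for Deterministic Positive Semidefinite Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bishop and Yu bounded the worst-case error of an algorithm that completes a rank $r$ symmetric positive semidefinite (SPSD) matrix from noisy principal submatrices. We give a short, self-contained proof of their theorem, with the same algorithm and constants. It consists of two elementary lemmas and an induction, and uses no perturbation theory for eigenvalues, eigenvectors or polar factors. As in the original, the observed blocks must be SPSD and cover every row, and each block must overlap its predecessors in a submatrix whose true rank is $r$. Under these conditions alone we obtain a sharper bound, which holds at every noise level, needs no gaps between the nonzero eigenvalues, and is of first order in the noise.

## 1 Introduction

A covariance or similarity matrix is often measured one block at a time. A neural recording may reach only part of a population in each session [1, 2], and different hospitals may record different but overlapping sets of clinical concepts [3, 4]. If the full matrix has low rank, one can factor each block and rotate the factors until they agree on their shared rows.

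Bishop and Yu [1] analyzed this procedure with no randomness in either the sampling or the noise. Their main theorem (Theorem 4 of [1]) bounds the reconstruction error in Frobenius norm. Its proof occupies ten technical statements, numbered 10 to 19 in their supplement. It follows individual eigenpairs using Weyl's theorem and the sin Θ theorem, and then controls each rotation using Li's perturbation bound for the polar factor [5].

Our proof starts from the fact that both operations in the algorithm, truncating a block and rotating it, are least squares fits. Each fit is at least as good as a candidate supplied by the true matrix. For the rotation, this comparison and the triangle inequality are the entire argument. For the truncation, one algebraic identity is needed in addition.

### 1.1 Related work

Later analyses of this algorithm and its relatives include those of Chang, Zheng and Allen [2], Zhou, Cai and Lu [3], and Zheng and Tang [4]. They work under probabilistic models, and [2, 4] obtain entrywise bounds, which we do not. Arias-Castro and Vishwanath [6] prove a deterministic first order bound, for small noise, for a different procedure called sequential lateration. We know of no proof of Bishop and Yu's theorem other than the original.

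Our ingredients have precedents. The plan of bounding the error in each block and then inducting over blocks is that of [1]. Lemma 1 is known: it follows, with a better constant, from the Eckart–Young theorem [7] and Lemma 5.4 of Tu et al. [8]. See also Theorem 1 of [9]. We prove it directly, using the sum and difference identity familiar from the Powers–Størmer inequality [10]. Comparing a minimizer with the truth is the standard "basic inequality" of least squares, and it is applied to stress minimization in [6].

Inserting [8] into the original proof would shorten its treatment of a single block, but would leave the analysis of the rotations intact, including Li's theorem and the side conditions it requires. Our main simplification is Lemma 2, which replaces that analysis with three lines.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $S^n_+$ for the set of real $n\times n$ SPSD matrices. The submatrix of $M$ with rows $\rho$ and columns $\rho'$ is $M(\rho,\rho')$, and a colon selects all columns. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. Both are unchanged by orthogonal factors, and for $M$ with $r$ columns and at least $r$ rows,

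$$\sigma_r(M)\|N\|_F\le\|MN\|_F\le\|M\|_2\|N\|_F .$$

Throughout, $A\in S^n_+$ has rank $r\ge1$, and $C\in\mathbb R^{n\times r}$ is any matrix with $A=CC^T$. The index sets $\rho_1,\dots,\rho_k\subseteq[n]$ are numbered in the order in which they are processed. We put

$$A_l=A(\rho_l,\rho_l),\qquad C_l=C(\rho_l,:),\qquad \mathcal I_l=\rho_1\cup\dots\cup\rho_l .$$

For $l\ge2$ the overlap is $\iota_l=\rho_l\cap\mathcal I_{l-1}$, and $\phi_l$ gives its positions within $\rho_l$, so that $C_l(\phi_l,:)=C(\iota_l,:)$. The noisy observation of $A_l$ is $\tilde A_l$.

### 2.2 Assumptions

We number the assumptions as in [1].

- **A1.** $\mathcal I_k=[n]$.
- **A2.** The observed entries are those in $\bigcup_l\rho_l\times\rho_l$.
- **A3.** $|\iota_l|\ge r$ for all $l\ge2$.
- **A4.** $\operatorname{rank}A(\iota_l,\iota_l)=r$ for all $l\ge2$.
- **A5.** $\operatorname{rank}\tilde A_l\ge r$ for all $l$.
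- **A6.** Each $\tilde A_l$ is SPSD.

A4 implies A3, and we will not need A5. Under A1 and A4 every $A_l$ has rank $r$. Indeed, if $k=1$ then $A_1=A$, and otherwise every $\rho_l$ contains an overlap (note that $\iota_2\subseteq\rho_1$). We may therefore define

$$\mu=\min_l\lambda_r(A_l)>0,\qquad \kappa=\max_{l\ge2}\sqrt{\frac{\lambda_1(A_l)}{\lambda_r(A(\iota_l,\iota_l))}}=\max_{l\ge2}\frac{\|C_l\|_2}{\sigma_r(C(\iota_l,:))}\ge1,$$

with $\kappa=1$ when $k=1$.

## 3 The Recovery Algorithm

Let $B=\sum_{i=1}^m\lambda_iu_iu_i^T$ be an orthonormal eigendecomposition of $B\in S^m_+$, where $m\ge r$. We call $[\sqrt{\lambda_1}\,u_1,\dots,\sqrt{\lambda_r}\,u_r]$ a *leading factor* of $B$.

**Algorithm 1** (Bishop and Yu [1]).

1. Compute a leading factor $\hat C_1$ of $\tilde A_1$, and set $\hat C(\rho_1,:)=\hat C_1$.
2. For $l=2,\dots,k$:
   - (a) Compute a leading factor $\hat C_l$ of $\tilde A_l$.
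   - (b) Choose $\hat W_l$ minimizing $\|\hat C_l(\phi_l,:)W-\hat C(\iota_l,:)\|_F$ over orthogonal $W\in\mathbb R^{r\times r}$.
   - (c) Fill the rows $\rho_l\setminus\iota_l$ of $\hat C$ with the corresponding rows of $\hat C_l\hat W_l$.
3. Return $\hat A=\hat C\hat C^T$.

The leading factors and the minimizers need not be unique. Our results hold for every choice.

## 4 Main Results

We first state the bound that the argument produces.

**Theorem 1.** *Let $A\in S^n_+$ have rank $r\ge1$, and assume A1, A2, A4 and A6. Let $\epsilon\ge0$ satisfy $\|\tilde A_l-A_l\|_F\le\epsilon$ for all $l$, and put*

$$\Delta=(2+4\kappa)^{k-1}\sqrt{8/\mu}\;\epsilon .$$

*Then the output of Algorithm 1 satisfies*

$$\|A-\hat A\|_F\le2\|C\|_2\,\Delta+\Delta^2 .$$

Taking $\epsilon=0$ gives exact recovery from noiseless blocks under A1–A4, which is Theorem 2 of [1]. The main theorem of [1] follows by comparing constants. We state it with the hypotheses and constants used in Appendix A.4 of that paper.

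**Theorem 2** (Theorem 4 of [1]). *Let $A\in S^n_+$ have rank $r\ge1$, and assume A1–A6. Let $b,\zeta,\delta,v>0$ satisfy, for all $l$,*

$$b\ge\|C_l\|_F,\qquad\zeta\ge\lambda_1(A_l),\qquad\delta\le\lambda_r(A_l),\qquad\delta\le\lambda_i(A_l)-\lambda_{i+1}(A_l)\quad(i<r),$$

*and $v\le\lambda_r(A(\iota_l,\iota_l))/b^2$ for all $l\ge2$. Suppose that*

$$\|\tilde A_l-A_l\|_F\le\epsilon<\min\{b^2/r,\ \delta/2,\ 1\}\quad\text{for all } l,$$

*and that $\hat C_l(\phi_l,:)^T\hat C(\iota_l,:)$ has rank $r$ for all $l\ge2$. Then the output of Algorithm 1 satisfies*

$$\|A-\hat A\|_F\le2G^{k-1}L\|C\|_F\sqrt{r\epsilon}+G^{2k-2}L^2r\epsilon,$$

*where*

$$G=4+\frac{12}{v},\qquad L=\sqrt{1+\frac{16\zeta}{\delta^2}+\frac{8\sqrt2\,\zeta^{1/2}}{\delta^{3/2}}}.$$

Both theorems are proved in Appendix A, from the two lemmas proved in Appendix B.

## 5 Discussion

The proof in [1] treats $\hat W_l$ as the polar factor of a product of two perturbed matrices. That product must be nonsingular, which accounts for the rank condition in Theorem 2. Its error also contains a product of two errors, so the induction needs small noise and a rescaling step.

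Lemma 2 uses only the fact that $\hat W_l$ is a minimizer, and the resulting error recursion is affine. As a consequence, our proof of Theorem 2 does not use the rank condition, A5, the gaps between nonzero eigenvalues, or any restriction on the noise other than $\epsilon\le1$.

For a fixed matrix and sampling pattern, Theorem 1 gives an error of order $\epsilon$ as $\epsilon\to0$, where Theorem 2 gives order $\sqrt\epsilon$. Both bounds grow exponentially in $k$, and we make no claim that this dependence is optimal.

## References

[1] W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *Advances in Neural Information Processing Systems 27*, 2014, with supplementary material.

[2] A. Chang, L. Zheng and G. I. Allen. Low-rank covariance completion for graph quilting with applications to functional connectivity. arXiv:2209.08273.

[3] D. Zhou, T. Cai and J. Lu. Multi-source learning via completion of block-wise overlapping noisy matrices. arXiv:2105.10360.

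[4] R. Zheng and M. Tang. Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.

[5] R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM Journal on Matrix Analysis and Applications*, 16:327–332, 1995.

[6] E. Arias-Castro and S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

[7] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

[8] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. arXiv:1507.03566.

[9] E. Arias-Castro, A. Javanmard and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. arXiv:1810.09569.

[10] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16:1–33, 1970.

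## A Proofs of the Main Results

### A.1 Proof of Theorem 1

*Proof.* Put $\eta=\sqrt{8/\mu}\,\epsilon$. By Lemma 1 there are orthogonal matrices $Q_l$ with $\|\hat C_lQ_l-C_l\|_F\le\eta$. Replacing $C$ by $CQ_1^T$ and each $Q_l$ by $Q_lQ_1^T$, we may assume $Q_1=I$.

Let $e_l=\|\hat C(\mathcal I_l,:)-C(\mathcal I_l,:)\|_F$. We show by induction that

$$e_l\le(2+4\kappa)^{l-1}\eta .$$

This holds for $l=1$ because $Q_1=I$. For $l\ge2$, apply Lemma 2 with

$$X=C_l,\qquad Y=\hat C_lQ_l,\qquad\phi=\phi_l,\qquad Z=\hat C(\iota_l,:),\qquad W=Q_l^T\hat W_l .$$

Step 2(b) makes $W$ a minimizer as the lemma requires, and we may take $e=e_{l-1}$ because $\iota_l\subseteq\mathcal I_{l-1}$. Step 2(c) keeps the old rows of $\hat C$ and takes the new ones from $\hat C_l\hat W_l=YW$. Hence

$$e_l\le e_{l-1}+\|YW-X\|_F\le(1+2\kappa)(e_{l-1}+\eta).$$

Both $e_{l-1}$ and $\eta$ are at most $(2+4\kappa)^{l-2}\eta$, which completes the induction.

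By A1, the matrix $E=\hat C-C$ satisfies $\|E\|_F=e_k\le\Delta$. Therefore

$$\|\hat A-A\|_F=\|CE^T+EC^T+EE^T\|_F\le2\|C\|_2\,\Delta+\Delta^2. \qquad\square$$

### A.2 Proof of Theorem 2

*Proof.* If $k\ge2$, then $\lambda_1(A_l)\le b^2$ gives $\kappa\le\kappa^2\le1/v$, so $2+4\kappa\le G$. Thus $(2+4\kappa)^{k-1}\le G^{k-1}$ for every $k\ge1$. Since $\delta\le\mu\le\zeta$ and $\epsilon\le1\le r$,

$$\frac{8\epsilon^2}{\mu}\le\frac{8\zeta}{\delta^2}\,\epsilon\le L^2r\epsilon .$$

Hence $\Delta\le G^{k-1}L\sqrt{r\epsilon}$. The result follows from Theorem 1 and $\|C\|_2\le\|C\|_F$. $\square$

## B Technical Results

**Lemma 1.** *Let $X\in\mathbb R^{m\times r}$ have rank $r$, let $B\in S^m_+$ satisfy $\|B-XX^T\|_F\le\epsilon$, and let $Y$ be a leading factor of $B$. Then for some orthogonal $Q$,*

$$\|YQ-X\|_F\le\frac{\sqrt8\,\epsilon}{\sigma_r(X)} .$$

*Proof.* We first check that $YY^T$ is also within $\epsilon$ of $B$. Let $B=\sum_i\lambda_iu_iu_i^T$ be the decomposition defining $Y$, and let $P$ be the orthogonal projector onto the null space of $X^T$. The weights $\|Pu_i\|_2^2$ lie in $[0,1]$ and sum to $m-r$, and the $\lambda_i^2$ are nonincreasing. So

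$$\|B-YY^T\|_F^2=\sum_{i>r}\lambda_i^2\le\sum_i\lambda_i^2\|Pu_i\|_2^2=\|PB\|_F^2=\|P(B-XX^T)\|_F^2\le\epsilon^2 .$$

It follows that $\|YY^T-XX^T\|_F\le2\epsilon$.

Take a singular value decomposition $X^TY=U\Sigma V^T$ and put $Q=VU^T$. Replace $Y$ by $YQ$. This preserves $YY^T$ and makes $X^TY=U\Sigma U^T$ SPSD. The sum $S=Y+X$ and difference $D=Y-X$ then satisfy

$$SD^T+DS^T=2(YY^T-XX^T),\qquad S^TD=Y^TY-X^TX,\qquad S^TS\succeq X^TX .$$

By the second relation $S^TD$ is symmetric, so $\operatorname{tr}[(S^TD)^2]\ge0$. By the third, $\sigma_r(S)\ge\sigma_r(X)$. Taking squared norms in the first gives

$$16\epsilon^2\ge\|SD^T+DS^T\|_F^2=2\|SD^T\|_F^2+2\operatorname{tr}[(S^TD)^2]\ge2\sigma_r(X)^2\|D\|_F^2. \qquad\square$$

**Lemma 2.** *Let $X,Y\in\mathbb R^{m\times r}$ and $\phi\subseteq[m]$, and write $X_0=X(\phi,:)$ and $Y_0=Y(\phi,:)$. Suppose that $X_0$ has rank $r$, that $Z\in\mathbb R^{|\phi|\times r}$, and that*

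$$\|X\|_2\le\kappa\,\sigma_r(X_0),\qquad\|Y-X\|_F\le\eta,\qquad\|Z-X_0\|_F\le e .$$

*If $W$ minimizes $\|Y_0W-Z\|_F$ over orthogonal matrices, then*

$$\|YW-X\|_F\le\eta+2\kappa(\eta+e).$$

*Proof.* The identity matrix is a candidate in the minimization, so

$$\|Y_0W-Z\|_F\le\|Y_0-Z\|_F\le\eta+e .$$

By the triangle inequality,

$$\|X_0(W-I)\|_F\le\|(X_0-Y_0)W\|_F+\|Y_0W-Z\|_F+\|Z-X_0\|_F\le2(\eta+e).$$

Finally, $\|XN\|_F\le\kappa\,\sigma_r(X_0)\|N\|_F\le\kappa\|X_0N\|_F$ for every $N$. Taking $N=W-I$ gives

$$\|YW-X\|_F\le\|(Y-X)W\|_F+\|X(W-I)\|_F\le\eta+2\kappa(\eta+e). \qquad\square$$
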